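# Vers revisited: short converses for linear decoders and for worst-case instances, and a counterexample

Claude

*Autonomous unpublished manuscript*

## I. Abstract

In the coded computing system Vers of Abadi Khooshemehr and Maddah-Ali, $K$ data owners have workers evaluate a polynomial $f$ of degree $d$ on Lagrange-encoded data. Up to $\beta$ owners are adversarial, and each may distribute $v$ versions of its data. The main theorem of that work says that exactly $v^\beta d(K-1)+1$ workers are needed. We show that this is false if asserted for every choice of evaluation points with unrestricted decoding: for $v\ge2$, $K\ge2\beta+2$ and random points in a large field, fewer workers suffice with high probability. We then give short proofs of the formula in two precise forms, both in characteristic $p>d$. First, if $p\nmid v^{\beta-1}$, it holds for every $f$, all distinct evaluation points and every tag function with small collision probability, when the decoder is linear and uses the tags only to partition the workers. Second, for scalar-valued or homogeneous $f$, it holds for unrestricted decoders in the worst case over finite extension fields, evaluation points and tag functions.

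## II. Introduction

Coded computing adds redundancy to a distributed computation so that it can finish without hearing from every worker. In Lagrange coded computing [3], a master encodes $K$ inputs, and any $d(K-1)+1$ results determine the values of a degree-$d$ polynomial on all of them. When the inputs come from separate owners and the workers do the encoding, a dishonest owner can send different data to different workers. This behavior was studied for storage in [5], and in [6] as an attack on the coded blockchain PolyShard [7].

Vers [1] counters it by having each worker attach a tag to its result, so that results computed from the same data can be grouped. Theorem 1 of [1] gives $v^\beta d(K-1)+1$ as the fundamental limit. Its achievability proof is a pigeonhole argument, which we reuse. Its converse builds coefficient and monomial vectors, a characteristic matrix and a relation matrix, and classifies the block permutations of the last one. We know of no other proof. A journal version exists [2], but we have not had access to its text, and our comments concern [1].

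That converse argues that a wrong assignment of versions to groups, if it fits the received results, gives a wrong output. It does not show that such an assignment fits. This gap cannot be closed in general: for random evaluation points, which the converse of [1] assumes, Proposition 1 below gives counterexamples. **We therefore do not prove the statement for every instance and every decoder, because that statement is false.** We prove the formula in two forms, each keeping one of these quantifiers. Both assume characteristic $p>d$.

- *Every instance, linear decoders* (for $p\nmid v^{\beta-1}$). Since the adversaries are unknown, the contribution of each group to the output must depend only on the data of the decoding owner. One coefficient comparison shows that a group of $d(K-1)$ workers then contributes nothing of degree $d$.
- *Every decoder, worst-case instance* (for scalar-valued or homogeneous $f$). We choose two executions first, and place the workers at the points of an extension field where their results agree.

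The two proofs are independent of each other. Neither needs the matrices or the permutation count of [1].

Assuming linear decoding and large characteristic, and extracting the multilinear part of $f$, is a method of Yu et al. [3] and of Yu and Avestimehr [4, Sec. V]. Step 3 of our first converse is an instance of it. Our tag function is a polynomial fingerprint in the spirit of Rabin [8].

Section III gives the model and Section IV the results. Section V treats tags. Section VI sets up notation and proves the counterexample, and Section VII proves the formula.

## III. Problem Formulation

Let $\mathbb F$ be a finite field of characteristic $p$. Let $f:\mathbb U\to\mathbb V$ be a polynomial map of total degree $d\ge1$ between finite-dimensional $\mathbb F$-spaces. There are $K$ owners and $N$ workers, and integers $1\le\beta<K$ and $v\ge1$ are given. Put
$$D=d(K-1),\qquad M=v^\beta,$$
and assume $N\ge MD+1$.

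An *instance* consists of the field, $K+N$ distinct points $\omega_1,\dots,\omega_K,\alpha_1,\dots,\alpha_N\in\mathbb F$, and a tag function $J$. In particular $|\mathbb F|>MD$. For $\mathbf x=(x_1,\dots,x_K)$ write
$$q_{\mathbf x}(z)=\sum_{k=1}^K x_kL_k(z),\qquad L_k(z)=\prod_{h\ne k}\frac{z-\omega_h}{\omega_k-\omega_h}.$$
Thus $q_{\mathbf x}(\omega_k)=x_k$, and $f(q_{\mathbf x}(z))$ has degree at most $D$.

An *execution* runs as follows.

1. A set $\mathcal A\subset[K]$ of at most $\beta$ owners is adversarial. Each owner $k\in\mathcal H=[K]\setminus\mathcal A$ sends its datum $X_k\in\mathbb U$ to all workers. These data are independent and uniform.
2. Each $a\in\mathcal A$, without seeing the honest data, picks at most $v$ versions and sends one of them to each worker.
3. Worker $n$, holding the *input* $\mathbf x_n\in\mathbb U^K$, returns $y_n=f(q_{\mathbf x_n}(\alpha_n))$ and $\mathsf{tag}_n=J(\mathbf x_n)$.

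The workers hold at most $M$ different inputs. The *groups* of a set $\mathcal T$ of workers are its classes of equal tags. An execution is *separated* if workers with different inputs have different tags. As in [1], tag collisions are treated as negligible, so correctness is required in separated executions.

**Definition 1 (Fundamental limit).** A number $t$ is *sufficient* if, for every owner $k$ and every set $\mathcal T$ of $t$ workers, some decoder maps $(y_n,\mathsf{tag}_n)_{n\in\mathcal T}$ to $f(X_k)$ in every separated execution with $k\in\mathcal H$. The least sufficient $t$ is denoted $t^*$.

A decoder is *linear* if it outputs $\sum_{n\in\mathcal T}C_ny_n$, where the linear maps $C_n:\mathbb V\to\mathbb V$ depend only on $k$, $\mathcal T$ and its partition into groups. The least $t$ that is sufficient with linear decoders is denoted $t^*_{\rm lin}$.

A decoder can ignore workers, so a lower bound of $MD+1$ only needs to exclude $t=MD$.

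## IV. Main Result

**Theorem 1.**

1. Every instance satisfies $t^*\le t^*_{\rm lin}\le v^\beta d(K-1)+1$.
2. If $p>d$ and $p\nmid v^{\beta-1}$, then every instance satisfies
$$t^*_{\rm lin}=v^\beta d(K-1)+1 .$$
3. If $p>d$ and $f$ is scalar-valued or homogeneous, then over some finite extension of $\mathbb F$ there is an instance with
$$t^*=v^\beta d(K-1)+1 .$$
Its tag collision probability can be made as small as desired.

The notation of [1] does not record the field, the points or the tag function. If its fundamental limit means the least $t$ that is sufficient for all of these choices, then parts 1 and 3 prove its formula, for the stated $f$ and $p$, with no restriction on the decoder. Part 3 is a non-uniqueness statement about two particular executions. It does not assert a large error probability.

The next result shows that parts 2 and 3 cannot be merged.

**Proposition 1.** Let $v\ge2$ and $K\ge2\beta+2$, and choose the evaluation points independently and uniformly from $\mathbb F$. With probability $1-O(1/|\mathbb F|)$, they are distinct and
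$$t^*\le v^\beta d(K-1)$$
for every $f$ of degree $d$ and every tag function. The implied constant depends only on $N,K,d$.

For example, for $K=4$, $\beta=1$, $v=2$ and $f(x)=x$, the formula gives seven workers, but six suffice.

**Remark 1.** Hypotheses on $p$ and $f$ are also needed. For $f(x)=x^p$, the polynomial $f(q_{\mathbf x}(z))$ has degree less than $K$ in $z^p$, so $K$ workers of one group suffice even for linear decoding. For $f(x)=(x,x^2)$, the first coordinates of $K$ results in one group determine $q_{\mathbf x}$. In both cases $t^*\le M(K-1)+1$ in every instance.

## V. Tag Functions

**Definition 2 (Tag function).** A map $J:\mathbb U^K\to\mathbb U^l$, $l<K$, has *collision probability at most $\epsilon$* if, for every $\mathcal A$ with $|\mathcal A|\le\beta$ and all $X_{\mathcal A}\ne X'_{\mathcal A}$,
$$\Pr\big[J(X_{\mathcal H},X_{\mathcal A})=J(X_{\mathcal H},X'_{\mathcal A})\big]\le\epsilon$$
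for uniform $X_{\mathcal H}$. We call $J$ a *tag function* if $\epsilon$ is small enough that
$$1-\binom M2\epsilon>\frac d{|\mathbb F|}.\tag{1}$$

By the union bound, for any fixed adversarial behavior, the execution is separated with probability at least the left side of (1).

Tag functions exist whenever $|\mathbb U|$ is large. The following explicit one is checked in Appendix A.

**Lemma 1.** Identify $\mathbb U$ with a field of $|\mathbb U|$ elements. Then $J(\mathbf x)=\sum_{i\ne j}x_i\,x_j^{\,i+1}$, with $i,j\in[K]$, has collision probability at most $(K+1)/|\mathbb U|$.

## VI. Analysis of $\mathrm{Vers}(f,N,K,\beta,v,\mathrm{Lagrange})$

We use two standard facts, coordinatewise for vector-valued polynomials.

- A nonzero polynomial of total degree $r$ vanishes on at most a fraction $r/|\mathbb F|$ of $\mathbb F^m$ (Schwartz–Zippel [9], [10]).
- A polynomial of degree less than $|\mathbb F|$ in each variable that vanishes on $\mathbb F^m$ is zero.

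The degree-$d$ part of $f$ is therefore nonzero at some $e\in\mathbb U$. Fix this $e$. Then
$$\varphi(s)=f(se)$$
has degree exactly $d$. For a set $\mathcal S$ of workers, put $Z_{\mathcal S}(z)=\prod_{n\in\mathcal S}(z-\alpha_n)$.

**Definition 3 (Table).** Let $|\mathcal A|=\beta$. A *table* lists one message for each honest owner and $v$ versions for each adversary. It is *proper* if the versions of each adversary are distinct. Each of the $M$ *version vectors* $\mathbf v\in[v]^{\mathcal A}$ selects an input $\mathbf x_{\mathbf v}$ from the table. A *scalar table* has field elements as entries, and the entry $s$ stands for the message $se$.

The worst-case converse uses the following lemma, proved in Appendix B.

**Lemma 2.** Let $g\in\mathbb F[s]$ have degree $d<p$. Over the algebraic closure $\overline{\mathbb F}$ there are two proper scalar tables, with inputs $\mathbf x_{\mathbf v}$ and $\mathbf x'_{\mathbf v}$, such that each polynomial
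$$G_{\mathbf v}(z)=g(q_{\mathbf x_{\mathbf v}}(z))-g(q_{\mathbf x'_{\mathbf v}}(z))$$
has $D$ distinct roots, none vanishes at any $\omega_k$, and no two share a root.

We now prove the counterexample. The reason behind it is that the polynomials of different groups agree at the points of the honest owners.

*Proof of Proposition 1.* Consider the conditions
$$Z_{\mathcal S}(\omega_k)Z_{\mathcal S'}(\omega_h)-Z_{\mathcal S'}(\omega_k)Z_{\mathcal S}(\omega_h)\ne0\tag{2}$$
for all $k\ne h$ and all disjoint sets $\mathcal S,\mathcal S'$ of $D$ workers. Each left side is a nonzero polynomial in the points: substituting $\alpha_n=\omega_k$ for one $n\in\mathcal S$ kills the first product but not the second. By Schwartz–Zippel and the union bound, the points are distinct and satisfy (2) with probability $1-O(1/|\mathbb F|)$.

Take two separated executions, possibly with different adversaries, in which $k$ is honest. Suppose they give the same results and tags on a set of $MD$ workers. It suffices to show that $f(X_k)=f(X'_k)$.

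The executions have the same groups $\mathcal T_j$. Let $\mathbf x,\mathbf x'$ be the two inputs of group $j$, and put $R_j=f(q_{\mathbf x})-f(q_{\mathbf x'})$. Then $R_j$ has degree at most $D$ and vanishes at $\alpha_n$ for $n\in\mathcal T_j$. For every owner $h$ that is honest in both executions,
$$R_j(\omega_h)=f(X_h)-f(X'_h).\tag{3}$$
If some group has more than $D$ workers, its $R_j$ is zero and we are done.

Otherwise there are $M\ge2$ groups of exactly $D$ workers, and $R_j=c_jZ_{\mathcal T_j}$ with $c_j\in\mathbb V$. At least $K-2\beta\ge2$ owners are honest in both executions, so we can pick one with $h\ne k$. By (3),
$$c_1Z_{\mathcal T_1}(\omega)=c_2Z_{\mathcal T_2}(\omega)\qquad\text{for }\omega=\omega_k,\ \omega_h.$$
Condition (2) forces $c_1=c_2=0$, and (3) gives $f(X_k)=f(X'_k)$. ∎

## VII. Fundamental Limit of $\mathrm{Vers}(f,N,K,\beta,v,\mathrm{Lagrange})$

### A. Converse proof for linear decoders

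Assume $p>d$ and $p\nmid v^{\beta-1}$. Suppose that owner 1 has a correct linear decoder for a set $\mathcal T$ of $MD$ workers. Split $\mathcal T$ into sets $\mathcal T_1,\dots,\mathcal T_M$ of size $D$, and let $C_n$ be the decoder's coefficients for this partition. The contribution of $\mathcal T_j$ on input $\mathbf x$ is
$$\Lambda_j(\mathbf x)=\sum_{n\in\mathcal T_j}C_n\,f(q_{\mathbf x}(\alpha_n)),$$
a polynomial of degree at most $d$ in $\mathbf x$.

**Step 1. Correctness is a polynomial identity.** Take any $\mathcal A\subseteq[K]\setminus\{1\}$ of size $\beta$, and any ordering $\mathbf v_1,\dots,\mathbf v_M$ of the version vectors. For a table, put
$$E=\sum_{j=1}^M\Lambda_j(\mathbf x_{\mathbf v_j})-f(X_1).$$
Let the adversaries fix distinct versions and send them according to $\mathbf v_j$ to $\mathcal T_j$, and according to $\mathbf v_1$ outside $\mathcal T$. In a separated execution the groups are the $\mathcal T_j$, so $E=0$. By (1), this happens for more than a fraction $d/|\mathbb F|$ of the honest data. By Schwartz–Zippel, $E=0$ for all honest data, and hence for every proper table.

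From now on we use scalar tables, and write $\Lambda_j(\mathbf x)$ for $\Lambda_j(\mathbf xe)$ when $\mathbf x\in\mathbb F^K$. Multiply $E$ by the differences of all pairs of versions of the same adversary. The product vanishes on every scalar table and has degree at most $d+v-1\le MD<|\mathbb F|$ in each entry. So $E$ is the zero polynomial, and
$$\sum_{j=1}^M\Lambda_j(\mathbf x_{\mathbf v_j})=\varphi(x_1)\tag{4}$$
for every scalar table, proper or not, where $x_1$ is the entry of owner 1.

**Step 2. Each $\Lambda_j$ depends only on $x_1$.** Let $\mathbf x,\mathbf x'\in\mathbb F^K$ differ only in a coordinate $a\ne1$, and put $\Delta_j=\Lambda_j(\mathbf x')-\Lambda_j(\mathbf x)$. Let $\mathcal I\subseteq[M]$ be any set of size $v^{\beta-1}$. Choose $\mathcal A\ni a$, and order the version vectors so that $\mathbf v_j[a]=1$ exactly when $j\in\mathcal I$.

Apply (4) to the table in which every entry of each owner $h$ equals $x_h$. Apply it again after changing the first version of $a$ to $x'_a$. Subtracting gives
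$$\sum_{j\in\mathcal I}\Delta_j=0 .$$
If $v\ge2$, then $\mathcal I$ is an arbitrary proper subset of its size, and exchanging one element shows that all $\Delta_j$ are equal. If $v=1$, there is only one $\Delta_j$. In both cases $v^{\beta-1}\Delta_j=0$, so $\Delta_j=0$.

Thus $\Lambda_j(\mathbf x)=\varphi_j(x_1)$ for polynomials $\varphi_j$ of degree at most $d$, and (4) gives $\sum_j\varphi_j=\varphi$.

**Step 3. Each $\varphi_j$ has degree less than $d$.** Every $q\in\mathbb F[z]$ of degree less than $K$ is some $q_{\mathbf x}$, so Step 2 says
$$\sum_{n\in\mathcal T_j}C_n\,\varphi(q(\alpha_n))=\varphi_j(q(\omega_1)).\tag{5}$$
Split $\mathcal T_j$ into $d$ blocks $\mathcal B_1,\dots,\mathcal B_d$ of $K-1$ workers, and take
$$q=s_1Z_{\mathcal B_1}+\dots+s_dZ_{\mathcal B_d}.$$
As $d<|\mathbb F|$, (5) becomes a polynomial identity in $s_1,\dots,s_d$. Compare the coefficients of $s_1\cdots s_d$.

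On the left the coefficient is zero, because $q(\alpha_n)$ does not involve $s_i$ when $n\in\mathcal B_i$. On the right it is $d!\,Z_{\mathcal T_j}(\omega_1)$ times the degree-$d$ coefficient of $\varphi_j$. Since $d!\,Z_{\mathcal T_j}(\omega_1)\ne0$, we get $\deg\varphi_j<d$.

Hence $\varphi=\sum_j\varphi_j$ has degree less than $d$, a contradiction. Therefore $t^*_{\rm lin}\ge MD+1$. ∎

### B. Converse proof for arbitrary decoders

Assume that $p>d$ and that $f$ is scalar-valued or homogeneous. Then $\varphi(s)=g(s)w$ for a scalar polynomial $g$ of degree $d$ and some $w\ne0$ in $\mathbb V$. Fix distinct $\omega_k$ and $\mathcal A=\{2,\dots,\beta+1\}$, and take the two tables of Lemma 2. Extend $\mathbb F$, and with it $\mathbb U$, $\mathbb V$ and $f$, to a large finite field containing the table entries and all roots of the $G_{\mathbf v}$.

**Step 1. The results agree.** For each $\mathbf v$, take a set $\mathcal T_{\mathbf v}$ of $D$ workers, with these sets disjoint, and use the roots of $G_{\mathbf v}$ as their evaluation points. Give the other workers unused points. Run one execution from each table, sending versions according to $\mathbf v$ to $\mathcal T_{\mathbf v}$ and arbitrarily elsewhere.

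For $n\in\mathcal T_{\mathbf v}$ we have $y_n-y'_n=G_{\mathbf v}(\alpha_n)w=0$, whereas
$$f(X_1)-f(X'_1)=G_{\mathbf v}(\omega_1)w\ne0 .$$

**Step 2. The tags agree.** The $2M$ inputs $\mathbf x_{\mathbf v}e$ and $\mathbf x'_{\mathbf v}e$ are distinct, since the tables are proper and $X_1\ne X'_1$. Take $J$ from Lemma 1 and redefine it on these inputs by
$$J(\mathbf x_{\mathbf v}e)=J(\mathbf x'_{\mathbf v}e)=\tau_{\mathbf v},$$
where the $\tau_{\mathbf v}\in\mathbb U$ are distinct. In Definition 2, this affects at most $2M$ values of $X_{\mathcal H}$. The collision probability is thus at most $(K+1+2M)/|\mathbb U|$, which is as small as desired for a large extension.

Both executions are separated. They give identical results and tags on the $MD$ workers of $\bigcup_{\mathbf v}\mathcal T_{\mathbf v}$, but require different outputs from owner 1. Therefore $t^*\ge MD+1$. ∎

### C. Achievability proof

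This is the argument of [1]. Any $MD+1$ workers form at most $M$ groups, so some group contains a set $\mathcal S$ of $D+1$ workers. In a separated execution they share an input $\mathbf x$. Their results are values of $f(q_{\mathbf x}(z))$, which has degree at most $D$, so for honest $k$,
$$f(X_k)=\sum_{n\in\mathcal S}y_n\prod_{n'\in\mathcal S\setminus\{n\}}\frac{\omega_k-\alpha_{n'}}{\alpha_n-\alpha_{n'}} .$$
This decoder is linear. That proves part 1 of Theorem 1, and with the two converses it proves parts 2 and 3. ∎

## Appendix A: Proof of Lemma 1

Let $\mathbf x,\mathbf x'$ agree on $\mathcal H$ and differ on $\mathcal A$. Pick $h\in\mathcal H$ and condition on the other honest data. As a polynomial in $x_h$,
$$J(\mathbf x)-J(\mathbf x')=\sum_{a\in\mathcal A}(x_a-x'_a)\,x_h^{\,a+1}+(\text{terms of degree at most }1).$$
The exponents $a+1$ are distinct and lie between $2$ and $K+1$. The polynomial is therefore nonzero and has at most $K+1$ roots. ∎

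## Appendix B: Proof of Lemma 2

Treat the entries of the two tables as independent variables. It suffices that the polynomials listed below be simultaneously nonzero at some point. Since $\overline{\mathbb F}$ is infinite, we only need to check that none of them is identically zero.

1. *The differences of two versions of an adversary, the values $G_{\mathbf v}(\omega_k)$, and the coefficient of $z^D$ in $G_{\mathbf v}$.* Up to nonzero constants, these have the forms $x-x'$, $g(x)-g(x')$ and $\ell^d-\ell'^d$. Here $x,x'$ are different variables, and $\ell,\ell'$ are nonzero linear forms in disjoint sets of variables. None is identically zero.

2. *The discriminant of $G_{\mathbf v}$, as a polynomial of degree $D$.* Specialize $q_{\mathbf x_{\mathbf v}}=L_1$ and $q_{\mathbf x'_{\mathbf v}}=c$, a constant. The polynomial $g(L_1(z))$ has degree $D$. Its derivative is nonzero, because $d<p$ and $L_1$ has a simple root. So it has finitely many critical values. If $g(c)$ is none of them, then $g(L_1(z))-g(c)$ has $D$ distinct roots.

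3. *The resultant of $G_{\mathbf v}$ and $G_{\mathbf u}$, for $\mathbf u\ne\mathbf v$.* Start from tables at which the polynomials in item 1 are nonzero. Pick $a$ with $\mathbf u[a]\ne\mathbf v[a]$, and add $s$ to version $\mathbf u[a]$ of owner $a$ in the first table. This leaves $G_{\mathbf v}$ unchanged. At each of its roots $\rho$, the value of $G_{\mathbf u}$ becomes
$$g\big(q_{\mathbf x_{\mathbf u}}(\rho)+sL_a(\rho)\big)-g\big(q_{\mathbf x'_{\mathbf u}}(\rho)\big).$$
This is nonconstant in $s$, since $\rho$ is not an $\omega_k$ and so $L_a(\rho)\ne0$. For all but finitely many $s$, it is nonzero at every such $\rho$, and the resultant is nonzero. ∎
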